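\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\title{On Receiver Orderings for the 3-Receiver Broadcast Channel with a Common Message and a Confidential Message for One Receiver:\\ Single-Letter or Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete memoryless 3-receiver broadcast channel (BC) in which a common message is sent to all receivers, and a second message is sent to receiver 1 and kept secret from receiver 3. For every set of degraded, less noisy or more capable conditions between the receivers, we determine whether the capacity region and the secrecy capacity region can be computed. For each region there are only two outcomes. Either one single-letter formula is exact for all channels meeting the conditions, or no algorithm approximates the region to within one bit on those channels, the finite alphabets being part of the input. One less noisy relation, between any two receivers and in either direction, makes the formula exact for both regions. Of the six total more capable orders, five leave the secrecy capacity region uncomputable, and the two with receiver 1 first leave the capacity region uncomputable. In particular, the more capable condition of Choo and Wong admits no computable characterization, for 2 or 3 degraded message sets. The negative results rest on a stability theorem which recovers a matching of input bits from any nearly optimal input distribution.
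\end{abstract}

\section{Introduction}
A broadcaster often sends basic content to every user, and further content to one user only. For two receivers, the limits of such a system are known. K\"orner and Marton \cite{km_dms} found the capacity region of the broadcast channel (BC) with degraded message sets. Csisz\'ar and K\"orner \cite{ck}, extending Wyner \cite{wyner}, found the rate-equivocation region when the further content is confidential. Neither result needs any ordering of the receivers.

For three receivers, Nair and El Gamal \cite{neg} introduced indirect decoding and studied three models. In each, a common message goes to all the receivers, and in addition there is:
\begin{enumerate}
\item a message for receivers 1 and 2 and another for receiver 1 (3 degraded message sets);
\item a message for receiver 1 (Type 1); or
\item a message for receivers 1 and 2 (Type 2).
\end{enumerate}
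They solved Type 1 when receiver 1 is less noisy than another receiver. Choo and Wong \cite{cw,cw_conf} made receiver 3 a wiretapper. They treated Type 1 when receiver 1 is less noisy than the wiretapper. Under the weaker condition that it is more capable, they gave inner and outer bounds for the first two models, which do not meet. Chia and El Gamal \cite{ceg} obtained related secrecy results, also with matching bounds under ordering conditions.

There is evidence that some such condition is needed. Superposition coding is suboptimal for three more capable receivers with private messages \cite{nx} and for Type 2 \cite{ny}, and Marton's inner bound is suboptimal for two receivers \cite{hll}. These results exclude particular formulas, but leave room for others. The recent formula of Salek and Smith \cite{ss} for two receivers has unbounded auxiliary alphabets, and leaves computability open. Undecidability is known for network coding \cite{li}, and uncomputability for Gaussian networks \cite{gauss} and for quantum capacity \cite{xiao}.

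The objective of this paper is to find exactly which ordering conditions make the Type 1 model solvable. We give one single-letter region and identify the conditions under which it yields the capacity region or the secrecy capacity region. Under every other set of ordering conditions, we show that the region in question is uncomputable as a function of the channel, with the alphabets allowed to vary. Table \ref{tab} shows the outcome for total more capable orders. In three of them, secrecy turns a single-letter problem into an uncomputable one.

\begin{table}[h]
\centering
\caption{The Type 1 model under a total more capable order $\succeq$.}\label{tab}
\begin{tabular}{c|c|c}
Order & Capacity region & Secrecy capacity region\\ \hline
$Y_1\succeq Y_2\succeq Y_3$ & uncomputable & uncomputable\\
$Y_1\succeq Y_3\succeq Y_2$ & uncomputable & uncomputable\\
$Y_2\succeq Y_1\succeq Y_3$ & single-letter & single-letter\\
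$Y_2\succeq Y_3\succeq Y_1$ & single-letter & uncomputable\\
$Y_3\succeq Y_1\succeq Y_2$ & single-letter & uncomputable\\
$Y_3\succeq Y_2\succeq Y_1$ & single-letter & uncomputable
\end{tabular}
\end{table}

The mechanism can be seen on a channel with two input bits $(b,c)$. Receiver 1 sees $c$, receiver 2 sees $b+c$, and receiver 3 sees $b$ with a small probability $\eta$ and $c$ otherwise. The sender wants $c$ to be uniform while the other two outputs have low entropy. Instead of setting $b=0$, it can pair the channel uses and set $b_1=c_2$, $b_2=c_1$. This saves half a bit per use at receiver 2 and costs $\eta^2$ at receiver 3. We prove that, as $\eta\to0$, this rate of exchange is optimal and is approached only by inputs close to pairings. With many pairs of bits in each input letter, the pairings describe permutations of the channel uses. Small changes to receiver 2 then test equations between these permutations.

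The undecidable problem about permutations comes from Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv}. The closest work in method is that of Xiao \cite{xiao}, which also lets the channel uses carry the permutations, recovers a matching from near optimality, and enforces labels by a quadratic penalty. That construction uses a difference of two quantum entropies, which becomes additive for classical outputs. Our base inequality is instead an analogue of the cut-set bound for regenerating codes \cite{dimakis}, with pairings in the role of repair-by-transfer codes \cite{shah}. Its stability proof uses wringing \cite{ahlswede} and the argument of Friedgut, Kalai and Naor \cite{fkn}.

Section \ref{model} describes the model and Section \ref{results} states the results. Section \ref{single} proves the single-letter cases. Section \ref{stab} proves the stability theorem, and Section \ref{hard} uses it to prove uncomputability. Section \ref{concl} concludes.

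\section{The 3-Receiver BC with Degraded Message Sets}\label{model}
All alphabets are finite, logarithms are to base 2, $h$ is the binary entropy function and $[P]=\{1,\dots,P\}$. We write $\bX=(X_1,\dots,X_n)$, $\bX^i=(X_1,\dots,X_i)$ and $\tilde\bX^i=(X_i,\dots,X_n)$.

The channel $p(y_1,y_2,y_3|x)$ is memoryless. A stochastic encoder maps independent uniform messages $W_0,W_1$, of rates $R_0,R_1$, to $\bX$. Every receiver decodes $W_0$, and receiver 1 also decodes $W_1$. A nonnegative triple $(R_0,R_1,R_e)$ is achievable if there are codes with vanishing average error probability and $\liminf\frac1nH(W_1|\bY_3)\ge R_e$. The rate-equivocation region $\mathcal R$ is the closure of the set of achievable triples. The capacity region and the secrecy capacity region are
\[
\mathcal C=\{(R_0,R_1):(R_0,R_1,0)\in\mathcal R\},\qquad
\mathcal C_s=\{(R_0,R_1):(R_0,R_1,R_1)\in\mathcal R\}.
\]

Following \cite{km_comp}, $Y_j$ is \emph{more capable} than $Y_k$, written $Y_j\succeq Y_k$, if $I(X;Y_j)\ge I(X;Y_k)$ for all $p(x)$. It is \emph{less noisy}, written $Y_j\succeq_l Y_k$, if $I(U;Y_j)\ge I(U;Y_k)$ for all $p(u,x)$. Degradedness implies the less noisy relation, which implies the more capable relation. Both relations are preserved by conditioning and by products of channels.

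\begin{lemma}\label{multi}
$\mathcal R$ is the closure of the set of nonnegative triples which, for some $n$ and some $U\to V\to\bX$, satisfy $R_e\le R_1$ and
\[
nR_0\le\min_jI(U;\bY_j),\quad nR_1\le I(V;\bY_1|U),\quad nR_e\le[I(V;\bY_1|U)-I(V;\bY_3|U)]^+.
\]
\end{lemma}
\begin{IEEEproof}
For achievability, apply the superposition code of \cite{ck} to blocks of $n$ letters, with receiver 2 decoding the cloud center as receiver 3 does. The converse is Fano's inequality with $U=W_0$ and $V=(W_0,W_1)$.
\end{IEEEproof}

We call a region \emph{uncomputable} on a class of channels if no algorithm, given the alphabets and the rational transition matrix of a channel in the class, always approximates the region to within one bit. Distances are taken in the maximum norm, and approximation is in the Hausdorff distance.

\section{Classification of the Receiver Orderings}\label{results}
Let $\mathcal R^*$ be the set of nonnegative triples satisfying
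\begin{subequations}\label{formula}
\begin{align}
R_0&\le\min_{j\in[3]}\max_{k\in[3]}\ \{I(U_k;Y_j)-I(U_k;Y_1|U_1)\},\label{f0}\\
R_e\le R_1&\le I(U_3;Y_1|U_1),\\
R_e&\le\max_{k\in[3]}\ \{I(U_3;Y_1|U_k)-I(U_3;Y_3|U_k)\}\label{fe}
\end{align}
\end{subequations}
for some $U_1\to U_2\to U_3\to X$. These bounds depend only on $p(x)$ and the nine entropies $H(Y_j|U_k)$. Three successive applications of the support lemma \cite{egk} therefore allow $|\mathcal U_k|\le(|\mathcal X|+8)^k$. Define $\mathcal C^*$ and $\mathcal C_s^*$ from $\mathcal R^*$ as above. All three sets are compact, and can be computed to any accuracy.

\begin{theorem}\label{thm1}
$\mathcal R^*\subseteq\mathcal R$ for every channel. Moreover:
\begin{enumerate}
\item $\mathcal R=\mathcal R^*$ if $Y_j\succeq_lY_k$ for some $j\ne k$ with $(j,k)\ne(3,2)$, or if $Y_2\succeq Y_1\succeq Y_3$;
\item $\mathcal C=\mathcal C^*$ and $\mathcal C_s=\mathcal C_s^*$ if $Y_3\succeq_lY_2$;
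\item $\mathcal C=\mathcal C^*$ if $Y_2\succeq Y_1$ or $Y_3\succeq Y_1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section \ref{single}.\end{IEEEproof}

The capacity regions $\mathcal C$ in Theorem \ref{thm1} follow from \cite{km_dms} and \cite[Prop.~7]{neg}, and secrecy with $Y_1\succeq_lY_3$ was treated in \cite{cw_conf}. We include these cases to show that one formula serves for all of them.

\begin{theorem}\label{thm2}
Fix a total more capable order other than $Y_2\succeq Y_1\succeq Y_3$. There is an algorithm which maps a Turing machine to a rational channel with this order and a rational rate pair. If the machine halts, the pair lies in $\mathcal C_s$. Otherwise, its distance from $\mathcal C_s$ exceeds 2. If $Y_1$ is first in the order, the same statement holds for $\mathcal C$.
\end{theorem}
\begin{IEEEproof}See Sections \ref{stab} and \ref{hard}.\end{IEEEproof}

An \emph{ordering hypothesis} is any set of degraded, less noisy or more capable relations between distinct receivers. Call it \emph{strong} if it contains a degraded or less noisy relation, or a directed cycle of more capable relations.

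\begin{theorem}[Dichotomy]\label{thm3}
Consider the class of all channels which satisfy an ordering hypothesis $\mathcal H$.
\begin{enumerate}
\item If $\mathcal H$ is strong, or contains both $Y_2\succeq Y_1$ and $Y_1\succeq Y_3$, then $\mathcal C_s=\mathcal C_s^*$ on the class. Otherwise $\mathcal C_s$ is uncomputable on the class.
\item If $\mathcal H$ is strong, or contains $Y_2\succeq Y_1$ or $Y_3\succeq Y_1$, then $\mathcal C=\mathcal C^*$ on the class. Otherwise $\mathcal C$ is uncomputable on the class.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Receivers on a more capable cycle have the same $I(X;Y)$ for every input. They then have the same $I(U;Y)=I(X;Y)-I(X;Y|U)$, so each is less noisy than the others. The equalities now follow from Theorem \ref{thm1}.

A hypothesis which is not strong extends to a total more capable order. Its only extension is $Y_2\succeq Y_1\succeq Y_3$ exactly when it contains both of these relations. It has an extension with $Y_1$ first exactly when it contains no relation $Y_j\succeq Y_1$. In all remaining cases, Theorem \ref{thm2} shows that an approximation to within one bit would decide the halting problem.
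\end{IEEEproof}

\begin{corollary}
Under each of the five orders in Theorem \ref{thm2}, and hence under the condition $Y_1\succeq Y_3$ of \cite{cw}, the rate-equivocation region is uncomputable both for Type 1 and for 3 degraded message sets.
\end{corollary}
\begin{IEEEproof}
By Lemma \ref{multi}, $\mathcal C_s$ is the projection of $\mathcal R$ onto $(R_0,R_e)$. In turn, $\mathcal R$ is a projection of the region for 3 degraded message sets, since the message for receivers 1 and 2 can be made constant, or be treated as encoder randomness. Projection does not increase the Hausdorff distance.
\end{IEEEproof}

Thus, in the negative cases, no formula with finitely many letters and computable cardinality bounds can be exact, provided that it can be evaluated as \eqref{formula} can.

\section{The Single-Letter Cases}\label{single}
\subsection{Proof of Achievability}
Generate a random superposition codebook with layers $\mathbf U_1,\mathbf U_2,\mathbf U_3$, and draw $\bX$ from $p(x|u_3)$. The first layer carries $W_0$. The other two carry indices $L_2,L_3$, at rates just below $I(U_2;Y_1|U_1)$ and $I(U_3;Y_1|U_2)$, or at rate zero if the bound is zero. Take $R_0$ zero or just below the right side of \eqref{f0}.

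For $j=1$, each term in \eqref{f0} equals $I(U_1;Y_1)$, so receiver 1 decodes all three layers successively. The codewords in layer $k$ have total rate at most $R_0+I(U_k;Y_1|U_1)$. Hence receiver $j$ finds $W_0$ by indirect decoding \cite{neg} of a layer $k$ which attains its maximum in \eqref{f0}.

For each $k$, given the codebook and the indices of the first $k$ layers, $\bY_3$ carries at most $nI(U_3;Y_3|U_k)$ bits about the remaining indices. Now apply Lemma \ref{multi}, with $U$ consisting of $W_0$ and the codebook, and $V=(U,L_2,L_3)$. This gives \eqref{formula}.

\subsection{Proof of the Converse}
We omit terms which vanish with the error probability, as the compactness of $\mathcal R^*$ permits. Let $G$ be a uniform time index, and write $X,Y_j$ for the letters at time $G$. For a choice of $m\in\{2,3\}$, set
\[
U_1=(G,W_0,\bY_1^{G-1}),\qquad U_2=(U_1,\tilde\bY_m^{G+1}),\qquad U_3=(U_2,W_1)\ \text{or}\ (U_2,X).
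\]
Fano's inequality and the Csisz\'ar sum identity \cite[Lemma 7]{ck} give
\begin{equation}\label{conv}
R_0\le I(U_1;Y_1),\quad R_0\le I(U_2;Y_m)-I(U_2;Y_1|U_1),\quad R_1\le I(U_3;Y_1|U_1).
\end{equation}
This proves \eqref{f0} for receivers 1 and $m$. Also $R_e\le R_1$ and $nR_e\le I(W_1;\bY_1|W_0)-I(W_1;\bY_3|W_0)$. For $m=3$ and $U_3=(U_2,W_1)$, the same identity turns the last bound into
\begin{equation}\label{conve}
R_e\le I(U_3;Y_1|U_2)-I(U_3;Y_3|U_2).
\end{equation}
Finally, as in \cite{nw}, $Y_a\succeq_lY_b$ implies
\begin{equation}\label{ln}
I(W_0,\bY_b^{i-1};Y_{b,i})\le I(W_0,\bY_a^{i-1};Y_{b,i}),
\end{equation}
and the same holds with time reversed. The cases are as follows.

a) If $Y_1\succeq_lY_2$, $Y_2\succeq_lY_1$ or $Y_2\succeq_lY_3$, take $m=3$ and use \eqref{conve}. Receiver 2 satisfies \eqref{f0} with $k=1$ by \eqref{ln}, with $k=1$ by \eqref{conv}, or with $k=2$ by \eqref{conv}, respectively.

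b) If $Y_1\succeq_lY_3$, take $m=2$ and $U_3=(U_2,X)$. By \eqref{ln}, $R_0\le I(U_1;Y_3)$ and
\[
nR_e\le I(\bX;\bY_1|W_0)-I(\bX;\bY_3|W_0)\le n[I(X;Y_1|U_1)-I(X;Y_3|U_1)].
\]

c) If $Y_3\succeq_lY_1$, then $R_e=0$. Take $m=2$, and $k=1$ for receiver 3.

d) If $Y_j\succeq Y_1$ for some $j\in\{2,3\}$, take $m\ne j$ and $U_3=(U_2,X)$. Then $I(X;Y_j)-I(X;Y_1|U_1)\ge I(U_1;Y_1)$, so receiver $j$ satisfies \eqref{f0} with $k=3$. This proves part 3. If $j=2$ and $Y_1\succeq Y_3$, then \eqref{conve} remains valid for this $U_3$, which completes part 1.

e) Let $Y_3\succeq_lY_2$. For $\mathcal C$, take $m=2$, and $k=2$ for receiver 3. For $\mathcal C_s$, take $m=3$. Then $R_0\le I(U_2;Y_j)$ for all $j$, by \eqref{conv} and the reversed form of \eqref{ln}. Together with \eqref{conve}, this gives \eqref{formula} for $R_1=R_e$ and the chain $U_2\to U_2\to U_3$. \hfill$\blacksquare$

\section{A Stability Theorem for Matchings}\label{stab}
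Let $V$ be a set of $N$ \emph{ports}. Let $C=(c_v)$ be uniform on $\F_2^V$, let $B=(b_v)\in\F_2^V$ have any joint distribution with $C$, and put $A=B+C$. We call $(B,C)$ the data. Sampled sets and labels are independent of the data. Every entropy is conditioned on them and averaged over them. A set of \emph{density} $\tau_v$ contains each $v$ independently with probability $\tau_v$.

Fix weights $u_v\in[7/8,1]$ and an integer $P\ge2$. For sets $R$ of density $1-u_v$ and $S$ of density $u_v/P$, define
\[
F=N-H(A,C_R),\qquad \kappa=P^2H(B_S|C_{V\setminus S}).
\]
A \emph{matching} $M$ is a collection of disjoint pairs of ports, called edges. Put $(MC)_v=c_{v'}$ if $\{v,v'\}\in M$, and $(MC)_v=0$ if $v$ is unmatched. When $B=MC$, we have $F=\kappa/2=\sum_{\{v,v'\}\in M}u_vu_{v'}$.

\begin{proposition}\label{rigid}
(a) $F\le(1+1/P)\kappa/2$, and hence $\kappa/2\ge F-N/P$.

(b) There is an absolute integer $K_0$ with the following property. If $1/P\le\delta\le1$ and $\kappa/2\le F+\delta N$, then there are a random matching $M$ and a random vector $\beta$ such that
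\[
B=MC+\beta,\qquad I(M,\beta;C)\le K_0\delta^{1/K_0}N.
\]
\end{proposition}

We use three standard facts. The first is Shearer's inequality: if $f\ge0$ is nondecreasing and submodular, and a random set $T$ contains each element with probability at least $q$, then $\E f(T)$ is at least $q$ times the value of $f$ on the whole set. It applies to $T\mapsto H(B_T|Z)$, and also to $T\mapsto H(Z|C_{V\setminus T})$ because $C$ has independent coordinates. Next, for disjoint $T,T'$,
\begin{equation}\label{common}
H(D|Z)\le H(D|Z,C_T)+H(D|Z,C_{T'})+I(Z;C).
\end{equation}
Finally, if linear maps $\Gamma,\Gamma'$ are determined by $Z$ and independent randomness, then
\begin{equation}\label{rank}
H(\Gamma C|\Gamma'C,Z)\ge\E[\rank(\Gamma,\Gamma')-\rank\,\Gamma']-I(Z;C).
\end{equation}

\subsection{Proof of the Inequality}
Independently give each port the label 0 with probability $1-u_v$, and each label in $[P]$ with probability $u_v/P$. Let $V_I$ be the set of ports with label in $I$. We claim that, for $I,J\subseteq[P]$ with $J\neq\emptyset$,
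\begin{equation}\label{block}
H(B_{V_I}|C_{V\setminus V_J})\le|I||J|\,\kappa/P^2.
\end{equation}
The left side is subadditive in $I$ and in $J$, so we may take $I=\{p\}$ and $J=\{p'\}$. For $p=p'$ there is equality. For $p\ne p'$, compare two channels on a pair $(b,c)$ of weight $u$. One shows $b$ with probability $u/P$, and otherwise $c$. The other shows both bits with probability $u/P$, nothing with probability $u/P$, and otherwise $c$. The first is more capable, as $H(b)+H(c)\ge H(b,c)$. Hence $H(B_{V_p},C_{V\setminus V_{p'}})\le H(B_{V_p},C_{V\setminus V_p})$, which gives \eqref{block}.

Let $V_{<p}$ include $V_0$. Part (a) now follows from
\begin{equation}\label{chain}
F\le H(C|A,C_{V_0})\le\sum_{p=1}^PH(B_{V_p}|C_{V_{<p}})\le\sum_{p=1}^P(P-p+1)\kappa/P^2.
\end{equation}

\subsection{Proof of Stability}
Call a quantity \emph{negligible} if it is at most $K\delta^{1/K}N$ for an absolute constant $K$, and write $\nu$ for any such bound. By concavity, a negligible sum of $N$ nonnegative terms stays negligible when $\sqrt{\cdot}$ or $h$ is applied to each term. We may assume that $\delta$ is below an absolute constant, since otherwise $M=\emptyset$ suffices. Note that $\kappa\le4N$.

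\underline{Step 1: The entropies of single bits.}
Choose an integer $q\in[\delta P,4\delta P]$ such that 3 divides $P'=P-q$. Let $S_0$ be the set of ports with label above $P'$, and put $W=B_{S_0}$, $V'=V\setminus S_0$ and $V''=V'\setminus V_0$. Then $H(W)\le4\delta N$. For $J\subseteq[P']$ and $p\in[P']$,
\begin{equation}\label{upper}
\E\sum_{i\in V_p}H(b_i|W,C_{(V_0\cup V_J)\setminus i})\le(P-|J|)\kappa/P^2.
\end{equation}
Indeed, for fixed labels of the other ports, $H(b_i|B_{S_0\setminus i},C_{(V_0\cup V_J)\setminus i})$ does not depend on the label of $i$. Its expected sum over $S_0$ is thus $q$ times the left side of \eqref{upper}. That sum is at most $H(B_{S_0}|C_{V_0\cup V_J})$, to which \eqref{block} applies.

Let $W'$ be any variable of negligible entropy, possibly depending on the labels, and put $Z=(W,W',C_{V_0})$. We claim that
\begin{equation}\label{lower}
e\triangleq\E\sum_{i\in V''}H(b_i|Z)\ge\kappa-\nu.
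\end{equation}
Draw the labels on $V''$ afresh, and repeat \eqref{chain} after revealing $W$ and $W'$. Note that $A$ and $W$ determine $C_{S_0}$. By \eqref{upper},
\[
\kappa/2-\delta N\le F\le\nu+\sum_{p\le P'}\min\Big\{\frac e{P'},\frac{(P-p+1)\kappa}{P^2}\Big\}\le\nu+\int_0^1\min\{e,\kappa x\}\,dx.
\]
If $e<\kappa$, the integral is $\kappa/2-(\kappa-e)^2/(2\kappa)$. This proves \eqref{lower}.

\underline{Step 2: Each bit is determined by one of three parts.}
Split $[P']$ into three equal parts $J_1,J_2,J_3$. Put $O_0=V_0$, $O_k=V_0\cup V_{J_k}$ and
\[
m_{ik}=\Pr\{b_i=1|W,C_{O_k\setminus i}\}.
\]
By \eqref{upper}, $\E\sum_{i\in V''}h(m_{ik})$ is at most $\kappa$ for $k=0$, and at most $2\kappa/3+\nu$ for $k\in[3]$. For $k\in[3]$, let $U_{ik}$ be $m_{ik}$ quantized to cells of width $\delta$. Then $\Pr\{b_i=1|U_{ik}\}$ is within $\delta$ of $m_{ik}$.

Write $U_i=(U_{i1},U_{i2},U_{i3})$. Let $\TC$ denote total correlation, the sum of three entropies minus the joint entropy. Given $(W,C_{V_0})$, the three vectors $(U_{ik})_{i\in V''}$ are functions of disjoint parts of $C$. For fixed labels, their conditional total correlation is therefore at most $|S_0|$. Conditioning on $U_i$ lowers it by at least the current total correlation of $U_i$. Keep conditioning on a $U_i$ whose total correlation exceeds $\sqrt\delta$. This stops after at most $|S_0|/\sqrt\delta$ steps. The chosen variables form a $W'$ of negligible entropy, and $\TC(U_i|Z)\le\sqrt\delta$ for all $i$.

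We have the identity
\[
\sum_k H(b_i|U_{ik})-2H(b_i|Z)+\TC(U_i|Z)=H(b_i|U_i,Z)+\TC(U_i|b_i,Z)+\sum_kI(b_i;Z|U_{ik}).
\]
By \eqref{lower}, the expected sum of the left side over $V''$ is at most $\nu$. So each term on the right has a negligible sum. The same holds for $I(b_i;Z|W,C_{V_0})$, whose sum is at most $\kappa-e$.

We now use the fact that $b_i$ is binary. Fix the labels, $i$ and $Z=z$. Put $\pi=\Pr\{b_i=1\}$, $I_k=I(b_i;U_{ik})$ and $\Delta_k=p_{U_{ik}|b_i=1}-p_{U_{ik}|b_i=0}$. For $k\ne l$,
\[
p_{U_{ik}U_{il}}-p_{U_{ik}}p_{U_{il}}=\E[p_{U_{ik}U_{il}|b_i}-p_{U_{ik}|b_i}p_{U_{il}|b_i}]+\pi(1-\pi)\Delta_k\otimes\Delta_l.
\]
The channel from $b_i$ to $U_{ik}$ is a degraded erasure channel, so $I_k\le h(\pi)\|\Delta_k\|_1/2$. As $h(\pi)^2\le4\pi(1-\pi)$, Pinsker's inequality gives
\[
I_kI_l\le2\sqrt{\TC(U_i|z)}+2\sqrt{\TC(U_i|b_i,z)}.
\]
Also $h(\pi)-\sum_kI_k\le H(b_i|U_i,z)+\TC(U_i|b_i,z)$. Let $k^*$ maximize $I_k$. It follows that $H(b_i|U_{ik^*},z)$, and $I_l$ for $l\ne k^*$, have negligible expected sums. Apply Pinsker's inequality to $I_l$, $I(b_i;Z|U_{ik})$ and $I(b_i;Z|W,C_{V_0})$. We obtain
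\begin{equation}\label{split}
\E\sum_{i\in V''}\min_{k\in[3]}\Big\{|m_{ik}-b_i|+\sum_{l\in[3]\setminus k}|m_{il}-m_{i0}|\Big\}\le\xi N,
\end{equation}
where $\xi N$ is negligible.

\underline{Step 3: Each bit has a pointer.}
For fixed data and $S_0$, and $i\in V'$, define a Boolean function of $T\subseteq V'$. Let $f_i(T)=1$ if $\Pr\{b_i=1|W,C_{T\setminus i}\}$ is within $\vartheta$ of 0 or 1. Average \eqref{split} over $\vartheta\in(0,\sqrt\xi)$. For some such $\vartheta$, the equation
\begin{equation}\label{one}
f_i(O_1)+f_i(O_2)+f_i(O_3)=1+2f_i(O_0)
\end{equation}
fails for at most $\sqrt\xi N$ ports of $V''$ on average. Failure does not depend on whether $i$ lies in $V_0$ or $V''$, so the number of failures in $V'$ is also negligible.

Given $S_0$, each $O_k$ with $k\in[3]$ has a density $\tau_v\in[1/3,4/9]$. Expand $f=f_i$ in the orthonormal product basis for this distribution. A coordinatewise calculation gives
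\[
\E\,\mathrm{Var}\Big(\sum_{k=1}^3f(O_k)\Big|V_0\Big)=\sum_{J\subseteq V'}\hat f(J)^2\Big(3+6\prod_{v\in J}\frac{\tau_v-1/2}{\tau_v}-9\prod_{v\in J}\frac{\tau_v-1/3}{\tau_v}\Big).
\]
The bracket vanishes for $|J|\le1$, and is at least $3-6/4-9/16>0$ otherwise. So if \eqref{one} fails with probability $\epsilon$, the part $L$ of $f$ of degree at most one has $\|f-L\|_2^2=O(\epsilon)$.

Since $f$ is Boolean, $\|L^2-L\|_1=O(\sqrt\epsilon)$. Khintchine's inequality gives $\|L^2-L\|_4=O(1)$, so $\|L^2-L\|_2^2=O(\epsilon^{1/3})$ by H\"older's inequality. The coefficients of degree two then give $\sum_{v\ne v'}\hat f(v)^2\hat f(v')^2=O(\epsilon^{1/3})$. Hence $f$ agrees with a Boolean function of one coordinate, except with probability $O(\epsilon^{1/6})$. Equation \eqref{one} excludes the zero function and the functions $\mathbf 1\{v\notin T\}$ when $\epsilon$ is small.

Thus there is a pointer $\phi(i)\in(V\setminus i)\cup\{*\}$ such that $f_i(T)=\mathbf 1\{\phi(i)\in T\cup\{*\}\}$, apart from a negligible expected number of ports. Put $\phi(i)=*$ and $\tau_i=1/3$ for $i\in S_0$. Fix a value of $S_0$ for which this number and $|S_0|$ are negligible. Then $\phi$ is a function of the data.

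Let $\Omega(T)$ be the vector with entry $b_i$ if $\phi(i)\in T\cup\{*\}$, and a blank otherwise. From $(W,C_T)$ we can evaluate $f_i(T)$ and, when it is 1, guess $b_i$ with error probability at most $\vartheta$. By Fano's inequality, $H(\Omega(T)|C_T)\le\nu$ for $T$ of density $\tau_v$.

Now let $L$ be a set of any constant density $\lambda\in[0,1/3]$. Write $L=T\cap T'$, where $T$ and $T'$ both have density $\tau_v$ and are coupled independently at each port. Then $\Omega(T)$ and $\Omega(T')$ determine $\Omega(L)$. Given $L$, each other port is outside $T\cup T'$ with probability at least $1/9$. Shearer's inequality yields
\begin{equation}\label{sparse}
H(\Omega(L)|C_L)\le9H(\Omega(L)|C_{T\cup T'})\le\zeta N,
\end{equation}
where $\zeta N$ is negligible and does not depend on $\lambda$.

\underline{Step 4: The pointers carry little information.}
Partition $V$ uniformly at random into $L_1,L_2,L_3$, and let $D=\phi^{-1}(L_1)$. This set is determined by $\Omega(L_1),\Omega(\emptyset)$, and also by $\Omega(L_2),\Omega(L_3)$. By \eqref{common} and \eqref{sparse}, $H(D|L_1)\le4\zeta N$.

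Draw $\phi'$ afresh from the conditional distribution of $\phi$ given $(L_1,D)$. Like $\phi$, it is independent of $L_1$. So $I(\phi';B,C,L_1)\le4\zeta N$, and therefore $I(L_1;\phi,\phi')\le4\zeta N$.

Join $\phi(i)$ to $\phi'(i)$ whenever they differ, and let $Q$ be the set of ports on these edges. The two ends of an edge are both in $L_1$ or both outside it. A spanning forest has at least $|Q|/2$ edges, so an independent set $L_1$ would meet these conditions with probability at most $(2/3)^{|Q|/2}$. Hence $\frac12\log\frac32\cdot\E|Q|\le I(L_1;\phi,\phi')$. It follows that $Z_1=(\phi',Q,C_Q)$ has $I(Z_1;C)\le\nu$.

The variable $Z_1$ determines $D_0=\phi^{-1}(Q\cup\{*\})=\phi'^{-1}(Q\cup\{*\})$, and it determines $\phi$ outside $D_0$. We claim that
\begin{equation}\label{heavy}
H(B_{D_0}|Z_1)\le\nu.
\end{equation}
Take a new partition $L_1,L_2,L_3$, and put $L'=(L_1\cap Q)\cup(L_2\setminus Q)$. This set has density $1/3$ and is independent of the data. The vectors $\Omega(L_1)$ and $\Omega(L')$ have the same restriction to $D_0$. By \eqref{sparse}, this restriction has entropy at most $\zeta N$ given $(Z_1,C_{L_1})$, and also given $(Z_1,C_{L_2})$. By \eqref{common}, its entropy given $Z_1$ is negligible. Adding the bounds for the three parts proves \eqref{heavy}.

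\underline{Step 5: Each bit copies its target.}
Put $B^j=B_{\phi^{-1}(j)}$ for $j\notin Q$, and let $B^j$ be empty for $j\in Q$. Take a new set $L$ of density $\sqrt\zeta$, and let
\[
Z_2=(Z_1,B_{D_0},L,C_L,(B^j)_{j\in L}).
\]
By \eqref{sparse} and \eqref{heavy}, $I(Z_2;C)\le\nu$. The chain rule gives
\[
\zeta N\ge H((B^j)_{j\in L}|C_L,Z_1)\ge\sqrt\zeta\sum_jH(B^j|c_j,(c_l,B^l)_{l\in L\setminus j},Z_1).
\]
So $\sum_jH(B^j|c_j,Z_2)\le\sqrt\zeta N$. Guess each $B^j$ optimally from $(c_j,Z_2)$, and let $E$ be the set of $j$ where the guess is wrong. Both $\E|E|$ and $H((B^j)_{j\in E}|Z_2,E,C_E)$ are at most $\sqrt\zeta N$. Thus $Z_3=(Z_2,E,C_E,(B^j)_{j\in E})$ has $I(Z_3;C)\le\nu$.

Every Boolean function of one bit is affine. So $Z_3$ determines a map $\psi:V\to V\cup\{*\}$ without fixed points, and a vector $\beta'$, such that
\[
b_i=c_{\psi(i)}+\beta_i'\quad\text{for all }i,\qquad c_*\triangleq0.
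\]

\underline{Step 6: The pointers form a matching.}
Consider the directed graph on $V$ with arcs $i\to\psi(i)$ for $\psi(i)\ne*$. The kernel of $c\mapsto(c+c_\psi,c_R)$ has one dimension for each component which has a cycle and avoids $R$. By \eqref{rank},
\begin{equation}\label{gain}
F\le\E\sum_{\text{components with a cycle}}\ \prod_{v\text{ in the component}}u_v+\nu.
\end{equation}
At each port, select two incoming arcs, or all of them if there are fewer. Apply \eqref{block} to disjoint $I,J$ with $|I|=sP$ and $|J|=\lfloor P/2\rfloor$. By \eqref{rank}, its left side is at least $\E|\psi(V_I)\cap V_J|-I(Z_3;C)$. Therefore
\begin{equation}\label{cost}
\kappa\ge\E\sum_{\text{selected }i\to j}u_iu_j-sN-3I(Z_3;C)/s.
\end{equation}
Choose $s$ so that the last two terms are negligible.

Suppose that a component has $a\ge1$ selected arcs, and let $y\ge49/64$ be their least product $u_iu_j$. It contributes at least $ay$ to \eqref{cost}. It contributes at most $y$ to \eqref{gain}, and nothing if it has no cycle. A component which is exactly a 2-cycle contributes zero to $\kappa/2-F$. Every other component with a cycle has $a\ge3$. So every component other than a 2-cycle contributes at least $a/8$ to $\kappa/2-F$.

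These other components thus contain a negligible expected number of ports with an incoming arc. Reveal their bits $c_j$, and let $M$ consist of the components which are 2-cycles. Then $M$ and $\beta=B+MC$ are determined by $Z_3$ and the revealed bits. This proves (b). \hfill$\blacksquare$

\section{The Uncomputable Cases}\label{hard}
All channels in this section are \emph{linear}. The input is a binary vector, and each receiver sees a random linear map, called its state, together with the value of that map. Entropies of outputs are conditioned on the states, so $H(\bY_j)=I(\bX;\bY_j)$. The capacity $r_j$ of the channel to $Y_j$ is its expected rank, and is attained by a uniform input.

\subsection{A Problem about Permutations}
A \emph{check system} has two finite sets of names, the \emph{links} and the \emph{probes}. Each name $f$ has two \emph{types} $f,\bar f$, with $\bar{\bar f}=f$. For a probe $e$, we call $e$ its tail and $\bar e$ its head. A \emph{check} $(e,k,e',\alpha)$ consists of distinct probes $e,e'$, a type $k$ of some link, and a rational $\alpha\ne0$. It \emph{attaches} $k$ to $\bar e$ and $\bar k$ to $\bar e'$. We require each probe to occur in two checks. For each check, its link and the other links attached to its two heads must be three different links.

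An assignment $\sigma$ gives each name a permutation of $[n]$, for some $n$, and $\sigma_{\bar f}=\sigma_f^{-1}$. For $x$ uniform on $[n]$, its score is
\[
s(\sigma)=\sum_{(e,k,e',\alpha)}\alpha\Pr\{\sigma_{e'}(x)=\sigma_k(\sigma_e(x))\}.
\]

\begin{lemma}\label{perm}
From a Turing machine one can compute a check system and a rational $s_*$ with the following property. If the machine halts, some assignment has score at least $s_*$. Otherwise, all assignments have score at most $s_*-1$.
\end{lemma}
\begin{IEEEproof}See the Appendix.\end{IEEEproof}

\subsection{Construction of the Channel}
Let $d$ be the number of types. The input has two bits $b_k,c_k$ for each type $k$, and $Y_1=(c_k)_k$. Put $u_k=1$ for tails, and give the other types distinct rational weights in $[7/8,1)$. Let $g=\frac12\sum_ku_ku_{\bar k}$.

A block of $n$ letters has $N=nd$ ports $(x,k)$. An edge is \emph{proper} if it joins ports of types $k$ and $\bar k$. An assignment $\sigma$ corresponds to the perfect matching $M_\sigma$ with the proper edges $\{(x,k),(\sigma_k(x),\bar k)\}$. We build receiver 2 in three stages.

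\underline{Stage 0:} The output $Y_2^0$ shows every $b_k+c_k$, and shows each $c_k$ independently with probability $1-u_k$. We realize this with independent parts. Each head $\bar e$ has a \emph{cell}, which independently shows $c_{\bar e}$ with probability $1-u_{\bar e}$, and each of its two attached bits $c_k$ with a small rational probability $q>0$. Each link type has one further chance of being shown, chosen so that its total probability of staying hidden is $u_k$.

\underline{Stage 1:} The output $Y_2^1$ is obtained by changing each cell. Let $\langle\cdot\rangle$ denote the point mass on showing the listed forms. For each of the two attached types $k$, add to the law of the cell the signed measure
\begin{equation}\label{move}
p\,\big(\langle c_{\bar e}+c_k\rangle+\langle c_k\rangle-\langle c_{\bar e},c_k\rangle-\langle\,\rangle\big),
\end{equation}
with the other attached bit shown independently with probability $q$. For small rational $p>0$, the result is a probability law. Changing one cell at a time changes the output entropy by terms $p\,I(c_{\bar e}+c_k;c_k\,|\,\text{all else shown})$. So for every input distribution,
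\begin{equation}\label{mono}
H(\bY_2^1)\ge H(\bY_2^0).
\end{equation}

\underline{Stage 2:} The output $Y_2$ consists of $Y_2^1$ and some \emph{tests}. A test of weight $\omega$ is performed independently with probability $\epsilon\omega$.
\begin{enumerate}
\item For each type $k$, a \emph{port test} shows $c_k$. Its weight is $\Lambda z_k$, where $z_k=2-u_{\bar k}/u_k>0$ and $\Lambda$ is a large integer.
\item For each check $(e,k,e',\alpha)$ there is a \emph{check test}. Put $u=u_ku_{\bar k}$. If $\alpha>0$, the test shows $(c_e,c_{e'})$ and has weight $\alpha(1-q)^2/(p^2u)$. If $\alpha<0$, it shows $c_e+c_{e'}$ and has weight $|\alpha|(1-q)^2/(p^2u^2)$.
\end{enumerate}

When $B=MC$, all these outputs are linear in $C$. Let $\rho(M)$ be the expected rank of $\bY_2^1$. Let $\Psi_\epsilon(M)$ be the sum, over all tests in the block, of the weight times the expected rank of the test modulo $\bY_2^1$ and the other tests performed.

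\begin{lemma}\label{design}
One can compute $p$, $\Lambda$ and rationals $\psi_*,K_1$ such that the following hold for every $n$.

(a) $\rho(M_\sigma)=n(d-g)$ and $\Psi_0(M_\sigma)=n(\psi_*-s(\sigma))$ for every $\sigma$.

(b) For every matching $M$ there is a $\sigma$ such that, for all admissible $\epsilon$,
\[
4\Lambda\rho(M)+\Psi_\epsilon(M)\ge n[4\Lambda(d-g)+\psi_*-s(\sigma)-K_1\epsilon].
\]
\end{lemma}
\begin{IEEEproof}
Work modulo the forms $b_v+c_v$. Then $c_v$ vanishes at unmatched ports, and each edge carries one independent variable, shared by its two ends. The expected rank of $\bY_2^0$ is $N-\sum_{\{v,v'\}\in M}u_vu_{v'}$.

(a) In $M_\sigma$, the variable of a probe edge occurs only in the cell of its head. So \eqref{mono} is an equality, and $\rho=n(d-g)$. For the same reason, a link variable is known only if it is shown plainly. The change \eqref{move} does not affect the law of the link bits which a cell shows plainly. A probe variable is known if it is shown plainly, or is shown added to a known link variable. Thus the probability that a given port is known depends only on its type.

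Consider a check test at $x$. The cell of $\bar e$ at $\sigma_e(x)$ and the cell of $\bar e'$ at $\sigma_{e'}(x)$ share a link edge exactly when $\sigma_{e'}(x)=\sigma_k(\sigma_e(x))$. Call the check \emph{closed} at $x$ in this case.

Let $\alpha>0$. The rank of $(c_e,c_{e'})$ is the sum of the two separate ranks, less 1 if their sum is known but neither bit is. This event needs a closed check, both cells showing a sum with the shared variable, and that variable hidden elsewhere. For a closed check, its probability is $p^2u/(1-q)^2$.

Let $\alpha<0$. Expand the probability that $c_e+c_{e'}$ is known in the measures \eqref{move} of the two cells. For an attached type $j$, put $y_j=u_ju_{\bar j}/(1-q)$. This is the probability that no other part shows the link variable plainly. The constant term is $(1-u_{\bar e})(1-u_{\bar e'})$. A term with one measure is $-py_j$ times the stage 0 probability that the other head is shown. A term with two measures on different link edges is $p^2y_jy_{j'}$. On the same link edge it is $p^2(1-1-1+1)=0$. So closure raises the expected rank of the test by $p^2u^2/(1-q)^2$.

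In both cases, closure changes the weighted rank by $-\alpha$. All other terms are computable and independent of $\sigma$, which proves (a).

(b) Let $\Delta$ be the number of ports not on a proper edge of $M$. Extend the proper edges of $M$ to some $M_\sigma$. Call a letter \emph{near} if it is within three edges of $M_\sigma$ of a letter containing one of these $\Delta$ ports. There are $O(\Delta)$ near letters. The calculation in (a) involves only letters within three edges of the test, and these contain no other performed test with probability $1-O(\epsilon)$. So tests at the remaining letters have the same expected rank as in (a), up to $O(\epsilon)$.

For either matching, a port test at $v$ has expected rank within $O(p)+O(\epsilon)$ of its stage 0 value. That value is $u_vu_{v'}$ if $v$ is matched to $v'$, and zero if $v$ is unmatched. To see this, couple the cells at the letters of $v$ and $v'$ with their stage 0 versions. The constants in $O(p)$ and $O(\Delta)$ do not depend on $p$ or $\Lambda$.

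Put $\mathbf u_k=(u_k,u_{\bar k})$. These vectors are distinct and nonzero. At stage 0, four times the rank of $\bY_2^0$, plus the ranks of the port tests weighted by $z_k$, has expectation
\[
4N-\sum_{\text{edges of types }k,l}u_ku_l(4-z_k-z_l)=4N-\sum_{\text{edges of types }k,l}\mathbf u_k\cdot\mathbf u_{\bar l}.
\]
Its value for $M$ exceeds its value for $M_\sigma$ by
\[
\frac12\sum_{\text{unmatched ports}}\|\mathbf u_k\|^2+\frac12\sum_{\text{edges}}\|\mathbf u_k-\mathbf u_{\bar l}\|^2\ge\gamma_0\Delta,
\]
where $\gamma_0>0$ depends only on the $u_k$. By \eqref{mono} and the preceding estimates, we can fix $p$ so small that the excess is still at least $\gamma_0\Delta/2-O(\epsilon)n$ with the actual ranks. The check tests at near letters lose $O(\Delta)$, with a constant independent of $\Lambda$. Take $\Lambda$ large enough to cover this loss. All constants are computable.
\end{IEEEproof}

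\subsection{The Gap in the Weighted Sum Rate}
A \emph{gap instance} for a machine is a rational linear channel, with positive rationals $w\le1/3$, $R_0$, $R_1$ and $\gamma$, which has two properties.

(Y) If the machine halts, there are $n$ and $(U,\bX)$ with $I(U;\bY_j)\ge nR_0$ for all $j$, and $I(\bX;\bY_1|U)\ge nR_1$.

(N) If it does not halt, then for all $n$ and all distributions of $\bX$,
\[
H(\bY_1)-wH(\bY_2)-H(\bY_3)\le n[R_1+(1+w)R_0-wr_2-r_3-\gamma].
\]

\begin{proposition}\label{gap}
A gap instance can be computed from the machine.
\end{proposition}
\begin{IEEEproof}
Take $Y_1,Y_2$ as above, with a small rational $\epsilon$. Put $P=\lceil\epsilon^{-2}\rceil$, and define $w$ by $w/(1-w)=2(1+4\Lambda\epsilon)/P^2$. For each $k$ independently, let $Y_3^0$ show $b_k$ with probability $u_k/P$, and $c_k$ otherwise. Put
\[
t_2=d-g+\epsilon(\psi_*-s_*),\qquad t_3^0=d-\frac1P\sum_ku_k+\frac{2g}{P^2}.
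\]

\underline{Uniform $C$:} Suppose that the machine does not halt and that $C$ is uniform. In the notation of Section \ref{stab}, $H(\bY_2^0)=N-F$ and $H(\bY_3^0)=nt_3^0+(\kappa-2gn)/P^2$. We claim that
\begin{equation}\label{key}
(1+4\Lambda\epsilon)H(\bY_2)+\kappa/2\ge n[(1+4\Lambda\epsilon)t_2+g+\epsilon/2].
\end{equation}
If not, \eqref{mono} gives $\kappa/2\le F+K_2\epsilon N$, where $K_2\ge1$ is computable and independent of $\epsilon$. Proposition \ref{rigid}(b) then supplies $(M,\beta)$ with $\iota\triangleq I(M,\beta;C)\le K_0(K_2\epsilon)^{1/K_0}N$.

Fix an admissible $\epsilon_0>0$ with $K_1\epsilon_0\le1/4$, and take $\epsilon<\epsilon_0$. By Shearer's inequality, the entropy of the tests given $\bY_2^1$ is at least $\epsilon/\epsilon_0$ times its value at test rate $\epsilon_0$. By \eqref{rank}, that value is at least $\epsilon_0\E\Psi_{\epsilon_0}(M)-\iota$. Also $H(\bY_2^1)\ge\E\rho(M)-\iota$. By \eqref{mono} and Proposition \ref{rigid}(a), $H(\bY_2^1)+\kappa/2\ge N-N/P$. So the left side of \eqref{key} is at least
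\[
N-N/P+\epsilon\,\E[4\Lambda\rho(M)+\Psi_{\epsilon_0}(M)]-\epsilon(4\Lambda+1/\epsilon_0)\iota.
\]
By Lemmas \ref{perm} and \ref{design}(b), this exceeds the right side by at least $n\epsilon(1/4-o(1))$. Here $o(1)$ is an explicit function of $\epsilon$, independent of $n$. We can therefore compute an $\epsilon$ which gives a contradiction. By the choice of $w$, \eqref{key} becomes
\begin{equation}\label{key2}
H(\bY_1)-wH(\bY_2)-(1-w)H(\bY_3^0)\le n[d-wt_2-(1-w)t_3^0-2\gamma],
\end{equation}
where $\gamma=(1-w)\epsilon/(2P^2)$.

\underline{General inputs:} Suppose that $H(C)=N-D$, and take $l$ independent copies of the input. By the soft covering lemma \cite{wyner_ci}, adding an independent random shift of entropy $lD+o(l)$ makes the $c$-bits uniform up to $o(1)$ in total variation. Changing the input on an event of probability $o(1)$ then makes them exactly uniform. By linearity, each output entropy grows by at most $lD+o(l)$, while $H(\bY_1)$ grows by $lD$. The two negative weights in \eqref{key2} sum to 1. Letting $l\to\infty$ proves \eqref{key2} for the original input.

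\underline{Receiver 3:} Let $Y_3$ be $Y_3^0$, erased entirely with probability $w$. By Shearer's inequality, $H(\bY_3)\ge(1-w)H(\bY_3^0)$. Put $t_3=(1-w)d-(1-w)^2(d-t_3^0)$. Then $t_3-(1-w)t_3^0\le w(1-w)d/P\le\gamma$ for small $\epsilon$. So, if the machine does not halt,
\begin{equation}\label{key3}
H(\bY_1)-wH(\bY_2)-H(\bY_3)\le n[d-wt_2-t_3-\gamma].
\end{equation}
If it halts, take $B=M_\sigma C$ with $C$ uniform and $s(\sigma)\ge s_*$. Lemma \ref{design}(a) and subadditivity give $H(\bY_2)\le nt_2$. In $\bY_3^0$, a bit is repeated exactly when one end of an edge shows $b$ and the other shows $c$. Each repetition survives the erasures with probability at least $(1-w)^2$, so $H(\bY_3)\le nt_3$.

\underline{Balancing the common rate:} For $j=2,3$, put $I_j=r_j-t_j$, which is nonnegative for small $\epsilon$. Choose an integer $m\ge1$ with $wm\ge wI_2+I_3$. Add an $m$-bit input $Q$, seen always by receiver 1 and with probability $v_j=1-I_j/m$ by receiver $j$. The new capacities are $r_j=t_j+m$.

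Receiver $j$ gets entropy at least $v_jH(\mathbf Q)$ from this input, and $wv_2+v_3\ge1$. Applying \eqref{key3} conditionally on $\mathbf Q$ shows that it still holds. This is (N) with $R_0=m$ and $R_1=d$. For (Y), take $\bX$ uniform and $U=(\mathbf Q,B+M_\sigma C)$. Then $I(U;\bY_1)=nm$, $I(\bX;\bY_1|U)=nd$, and $I(U;\bY_j)\ge n(r_j-t_j)=nm$ for $j=2,3$.
\end{IEEEproof}

\subsection{Imposing the Orders: Proof of Theorem \ref{thm2}}
Let the input $X$ have $a$ bits. A \emph{scrambler} is an output $Z=K+\Gamma X$, where $K$ is a new $\ell$-bit input and the state $\Gamma$ is a random linear map, with $\Gamma x$ uniform for every $x\ne0$. For every distribution of $(X,K)$,
\begin{equation}\label{scr}
H(Z)\ge(1-2^{2a-\ell})H(X).
\end{equation}
Indeed, write $K=k(X,\omega)$ with $\omega$ independent of $X$. For fixed $\omega$, the map $x\mapsto k(x,\omega)+\Gamma x$ is injective except with probability at most $2^{2a-\ell}$.

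So a long scrambler is more capable than any output of $X$ which is erased with a fixed positive probability. On the other hand, if $K$ is uniform and independent, then $Z$ is independent of $X$. Erasing an output with probability $\theta$ changes its mutual informations by at most $\theta a$ per letter. In particular, a slight erasure of $Y_2$ or $Y_3$ preserves a gap instance, after slightly lowering $R_0$ and $\gamma$.

\underline{Receiver 1 first:} Suppose that a scrambler is given to receiver 1 and to at most one other receiver. This preserves a gap instance, with $R_1$ raised by $\ell$. For (Y), take $K$ uniform and independent. For (N), let $\lambda\in\{0,w,1\}$ be the weight of the other recipient, and condition on $\mathbf Z$. The left side of (N) is at most its old bound plus $(1-\lambda)H(\mathbf Z)\le(1-\lambda)n\ell$. The right side grows by exactly $(1-\lambda)n\ell$.

To obtain $Y_1\succeq Y_j\succeq Y_k$, erase $Y_k$ with a small probability $\theta$. Give receivers 1 and $j$ a scrambler with $2^{2a-\ell}\le\theta/2$. Then erase $Y_j$ with a sufficiently small probability below $\theta/2$, and give receiver 1 a long scrambler of the whole input. The order follows from \eqref{scr}.

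Put $R_s=R_1+R_0-r_3$, which is positive if the last scrambler is long enough. If the machine halts, (Y) and Lemma \ref{multi} give $(R_0,R_1)\in\mathcal C$ and $(R_0,R_s)\in\mathcal C_s$. Suppose that it does not halt. We have $I(U;\bY_j)\le nr_j-H(\bY_j|U)$. Applying (N) conditionally on $U$ gives, for all $U\to V\to\bX$,
\begin{align}
wI(U;\bY_2)+I(U;\bY_3)+I(V;\bY_1|U)&\le n[(1+w)R_0+R_1-\gamma],\label{nc}\\
wI(U;\bY_2)+I(V;\bY_1|U)-I(V;\bY_3|U)&\le n[wR_0+R_s-\gamma].\label{ns}
\end{align}
In \eqref{ns}, the relation $Y_1\succeq Y_3$ lets us replace $V$ by $\bX$. By Lemma \ref{multi}, each of the two pairs is then at distance at least $\gamma/3$ from its region.

\underline{The order $Y_3\succeq Y_1\succeq Y_2$:} Start from the channel with $Y_1\succeq Y_2\succeq Y_3$. Erase $Y_1$ and $Y_2$ with the same small probability, and give receiver 3 a long scrambler. This gives the required order. The scrambler can only lower the left side of \eqref{ns}. In the halting case, let $K$ be uniform encoder noise, not included in $V$, so that the scrambler reveals nothing about $(U,V)$. Thus a positive gap for $\mathcal C_s$ remains.

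\underline{Receiver 1 last:} Start from the channel with $Y_1\succeq Y_j\succeq Y_k$. Add inputs $S\in\F_{2^\ell}$ and $K\in\F_{2^\ell}^3$. Give $S$ to receiver 1, and give both other receivers
\[
Z=K+(g_1S,g_2S,g_3S)+\Gamma X,
\]
where the states $g_i\in\F_{2^\ell}$ and $\Gamma$ are independent and uniform. Finally, erase the output of receiver 1 with probability $\theta=2^{2a-\ell}$. Applying \eqref{scr} to $(X,S)$ gives $Y_j\succeq Y_k\succeq Y_1$. Since $\theta(a+\ell)\to0$, the erasure has an arbitrarily small effect, and we omit it below. The symbols $Y_1,Y_2,Y_3$ and $r_2$ still refer to the old channel.

If the machine halts, add a uniform $\mathbf S$ to $V$ and let $\mathbf K$ be uniform encoder noise. This achieves $(R_0,R_s+\ell)$.

For the converse, we first show that every input satisfies
\begin{equation}\label{han}
H(\mathbf S|\mathbf Z)\le H(\mathbf Z)/3.
\end{equation}
The output $Z$ is the vector $(S,K+\Gamma X)$ modulo the line spanned by $(1,g_1,g_2,g_3)$. Adding 1 to one of the $g_i$ in every letter preserves the law of the states. The original line and the three resulting lines span $\F_{2^\ell}^4$. In these coordinates, Shearer's inequality gives $4H(\mathbf Z)\ge3H(\mathbf S,\mathbf Z)$, which is \eqref{han}.

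Now give $Z$ to receiver 1 as well. As $(Y_1,S,Z)\succeq(Y_3,Z)$, the left side of \eqref{ns} for the new channel is at most
\begin{align*}
&wn(r_2+3\ell)+H(\bY_1,\mathbf S,\mathbf Z|U)-wH(\bY_2,\mathbf Z|U)-H(\bY_3,\mathbf Z|U)\\
&\quad\le wn(r_2+3\ell)+[H(\mathbf S|\mathbf Z,U)-wH(\mathbf Z|U)]+[H(\bY_1|U')-wH(\bY_2|U')-H(\bY_3|U')],
\end{align*}
where $U'=(U,\mathbf S,\mathbf Z)$. By \eqref{han} and $w\le1/3$, the first bracket is at most $(1-3w)n\ell$. If the machine does not halt, (N) bounds the second. The total is at most $n[wR_0+R_s+\ell-\gamma]$, so a positive gap remains.

In every case, we have computed a positive lower bound on the distance in the nonhalting case. Taking $t$ independent copies of the channel preserves the order and multiplies both regions by $t$. For a large enough $t$, the distance exceeds 2. \hfill$\blacksquare$

\section{Conclusion}\label{concl}
We have classified all ordering hypotheses for the capacity region and the secrecy capacity region of the Type 1 channel. For each region, either three-layer superposition coding with indirect decoding is optimal throughout the class, or no computable characterization exists. The more capable condition of \cite{cw} falls on the uncomputable side, both for this model and for 3 degraded message sets.

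When the only less noisy relation is $Y_3\succeq_lY_2$, we have determined $\mathcal C$ and $\mathcal C_s$, but not the whole of $\mathcal R$. We have also not classified the ordering hypotheses for Type 2, or the remaining ones for 3 degraded message sets.

\appendix
Here we prove Lemma \ref{perm}. We use the following result \cite[Theorems 1.1 and 2.31]{bcv}. From a Turing machine one can compute a finite game, with a rational distribution $\mu(x,y)$ on pairs of questions, binary strings $a,b$ as answers, and a predicate $D(x,y,a,b)\in\{0,1\}$. Projective measurements $\{\Pi_a^x\}$ on a finite-dimensional space have value $\sum\mu(x,y)D(x,y,a,b)\,\mathrm{tr}(\Pi_a^x\Pi_b^y)$, where $\mathrm{tr}$ is the normalized trace. If the machine does not halt, every value is at most $1/2$. If it halts, value 1 is attained by
\begin{equation}\label{pvm}
\Pi_a^x=\frac{I-J}2\prod_i\frac{I+(-1)^{a_i}\sigma_{x,i}}2
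\end{equation}
on the range of $I-J$. Here $J$ is an involution of a finite set without fixed points. For each $x$, the $\sigma_{x,i}$ are permutations of that set which square to the identity and commute with each other and with $J$.

For arbitrary permutations of $[n]$, define $\Pi_a^x$ by \eqref{pvm}, and put
\[
\mathrm{val}=\frac2n\sum\mu(x,y)D(x,y,a,b)\,\mathrm{Tr}(\Pi_a^x\Pi_b^y).
\]
This is a rational linear combination of numbers $\fix(v)$, the fraction of points fixed by a word $v$.

For each $x$, let $G_x$ be the elementary abelian 2-group with basis $J,\sigma_{x,i}$. Choose a word $v_g$ for each $g\in G_x$, with the empty word for the identity. Consider the relators $v_{tg}^{-1}tv_g$ for all $g$ and all basis elements $t$. Let $\eta$ be the sum of $1-\fix(v)$ over these relators $v$, for all $x$.

If all relators for $x$ fix a point, then the generators act on its orbit through $G_x$. Outside these orbits, replace each $\sigma_{x,i}$ by the identity. Replace $J$ by the identity wherever $J^2$ is not the identity. Each permutation changes at no more than $\eta n$ points. Now \eqref{pvm} defines projective measurements on a space of dimension at most $n/2$. So there is a computable $K$ such that $\mathrm{val}-K\eta\le1/2$ for all permutations in the nonhalting case. In the halting case, $\mathrm{val}-K\eta$ attains 1. After doubling and removing constants, we have a functional $\sum_v\alpha_v\fix(v)$ with a gap of 1.

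Add generators $z_1,z_2,z_3$, and insert $z_1z_2z_3$ after every letter of every word. Subtract a large multiple of $1-\fix(z_1z_2z_3)$. The gap is preserved, and any three cyclically consecutive letters of a word now belong to different generators. These generators are the links.

For each word $v=k_l\cdots k_1$, introduce new probes $e_0,\dots,e_{l-1}$, and put $e_l=e_0$. Use the checks $(e_{t-1},k_t,e_t,|\alpha_v|)$ for $t<l$, and $(e_{l-1},k_l,e_0,\alpha_v)$. If the first $l-1$ equations hold at $x$, the last holds exactly when $v$ fixes $\sigma_{e_0}(x)$. Violating an earlier equation loses $|\alpha_v|$, and gains at most $|\alpha_v|$ from the last. The best contribution of these probes is therefore $(l-1)|\alpha_v|+\alpha_v\fix(v)$. Summing over $v$ proves the lemma. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{km_dms} J. K\"orner and K. Marton, ``General broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, 1977.
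\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{neg} C. Nair and A. El Gamal, ``The capacity region of a class of 3-receiver broadcast channels with degraded message sets,'' arXiv:0712.3327.
\bibitem{cw} L.-C. Choo and K.-K. Wong, ``On the 3-receiver broadcast channel with degraded message sets and confidential messages,'' arXiv:0903.0548.
\bibitem{cw_conf} L.-C. Choo and K.-K. Wong, ``Physical layer security for a 3-receiver broadcast channel with degraded message sets,'' in \emph{Proc. Int. Conf. Wireless Commun. Signal Process.}, 2009.
\bibitem{ceg} Y.-K. Chia and A. El Gamal, ``Three-receiver broadcast channels with common and confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
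\bibitem{nx} C. Nair and L. Xia, ``On three-receiver more capable channels,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{ny} C. Nair and M. Yazdanpanah, ``Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{hll} M. Huang, Y. Liu and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
\bibitem{ss} F. Salek and G. Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.
\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' arXiv:2205.11461.
\bibitem{gauss} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{xiao} M. Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
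\bibitem{bclv} L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L. Bowen, M. Chapman and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{dimakis} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{shah} N. B. Shah, K. V. Rashmi, P. V. Kumar and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and non-achievability of interior points on the storage-bandwidth tradeoff,'' arXiv:1011.2361.
\bibitem{ahlswede} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 7, 1982.
\bibitem{fkn} E. Friedgut, G. Kalai and A. Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol. 29, 2002.
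\bibitem{km_comp} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977.
\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{nw} C. Nair and Z. V. Wang, ``The capacity region of a class of broadcast channels with a sequence of less noisy receivers,'' arXiv:1001.1799.
\bibitem{wyner_ci} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\end{thebibliography}
\end{document}
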